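Claude

*Autonomous unpublished manuscript*

Research Article

# The Best Restoration-Free Rate of a Line Search Filter SQP Method on Curved Convex Constraints

Jin's line search filter SQP method moves only along descent directions of the objective and otherwise calls a restoration phase. We determine how fast an infinite run with finitely many such calls can converge to a regular nonvertex solution whose active constraints are convex, with relative curvature $\kappa>0$. The Hessian approximations may be any bounded, uniformly positive definite matrices. A run with infinitely many infeasible iterates or unit steps has R-factor at least $q=(\sqrt{\kappa^2+8\kappa}-\kappa)/4$. The other runs obey a second explicit bound, which can vanish for small $\kappa$. When the filter margin is small, the lesser of the two bounds is exactly the best factor, and for a linear objective it is $1/2$. With Newton-type directions, or with damped BFGS and a positive definite Lagrangian Hessian, restoration must be called infinitely often. Without convexity, but with $\kappa>0$, restoration-free runs with unit steps either converge quadratically or have R-factor at least $q$.

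## 1. Introduction

This paper concerns the problem

$$\min\ f(x)\quad\text{s.t.}\quad g_j(x)\le0,\quad j=1,\dots,m,\tag{P}$$

where $f$ and the $g_j$ are twice continuously differentiable on $R^n$.

Sequential quadratic programming (SQP) is valued for its fast local convergence [1]. Fletcher and Leyffer [2] proposed filters as a way to globalize it, and Wächter and Biegler [3, 4] developed a line search version. Jin [5] combined this line search with an always consistent subproblem derived from Pantoja and Mayne [6]. The analysis in [5] addresses global convergence only. Superlinear convergence is known for the related methods of Wächter and Biegler [4], Chin [7], and Su [8], so one may hope to add it to [5].

The usual obstacle is the Maratos effect [9], in which the unit step along a good direction is rejected. Jin's method meets an earlier obstacle. It starts a line search only if

$$\nabla f(x_k)^Td_k<0,\tag{1}$$

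and it calls restoration otherwise. It is classical that an SQP direction may increase $f$ at an infeasible point. Panier and Tits [10] reconcile descent with superlinear convergence by modifying and correcting the direction. To our knowledge, the cost of imposing (1) on unmodified SQP directions has not been determined.

Negative results such as [9], or the recent example of Wu, Wang, and Hu [11] for stabilized SQP, concern particular steps on particular problems. Bai and Mei [12] prove a linear upper bound for first-order SQP, using a potential that adds the normal error to the squared tangential error. We use a potential of the same shape to prove a lower bound, valid on every problem of a class and for all bounded, uniformly positive definite Hessian approximations.

The mechanism is visible in the problem of minimizing $y$ subject to $z^2\le y$. A unit SQP step lands on a tangent line, so $y_{k+1}=2z_kz_{k+1}-z_k^2$. Under (1) the values $y_k$ decrease to zero and must stay positive. Hence $z_{k+1}/z_k>1/2$.

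In general the objective is curved and need not decrease, and the filter may shorten steps. The constant $1/2$ is then replaced by

$$q=\frac{\sqrt{\kappa^2+8\kappa}-\kappa}{4},\qquad\text{the positive root of }\ 2q^2=\kappa(1-q).\tag{2}$$

Here $\kappa$ is the least share of the tangential curvature of the Lagrangian that comes from the constraints. Our results concern infinite runs that converge to a regular nonvertex solution with $\kappa>0$ and call restoration finitely often.

1. With unit steps, such a run is Q-quadratic or has R-factor at least $q$ (Theorem 7).
2. For convex active constraints and a small filter margin, the best R-factor over all such runs is exactly $\min\{q,q_0\}$ (Theorem 13). The explicit constant $q_0$ comes from runs that eventually stay feasible and reject every unit step.
3. For convex active constraints, no such run has superlinearly accurate directions. If the Lagrangian Hessian is positive definite, none arises from the damped BFGS update used in [5] either (Theorem 14).

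Sections 2 and 3 recall the line search and the algorithm. Section 4 contains the proofs, Section 5 gives examples, and Section 6 concludes.

## 2. The Line Search and the Filter

Let $\theta(x)=\max\{0,g_1(x),\dots,g_m(x)\}$. Write $\theta_k=\theta(x_k)$, $f_k=f(x_k)$, and $D_k=-\nabla f(x_k)^Td_k$. Fix $\gamma_f,\gamma_\theta,\rho,s_\theta\in(0,1)$, $\eta\in(0,1/2)$, and $\delta,u>0$.

The filter $\mathscr F_k$ is a set of forbidden pairs $(\theta,f)$. It starts as $\{\theta\ge u\}$, and to augment it at iteration $k$ is to add

$$E_k=\{(\theta,f):\ \theta\ge(1-\gamma_\theta)\theta_k,\ f\ge f_k-\gamma_f\theta_k\}.\tag{3}$$

A step size $\alpha$ is judged by three conditions:

$$\alpha D_k>\delta\theta_k^{s_\theta},\tag{4}$$

$$f(x_k+\alpha d_k)\le f_k-\eta\alpha D_k,\tag{5}$$

$$\theta(x_k+\alpha d_k)\le(1-\gamma_\theta)\theta_k\quad\text{or}\quad f(x_k+\alpha d_k)\le f_k-\gamma_f\theta_k.\tag{6}$$

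It is *acceptable* if the pair of $x_k+\alpha d_k$ is outside $\mathscr F_k$ and one of the following holds: (4) and (5) are both true (an $f$-type step), or (4) is false and (6) is true (an $h$-type step). Backtracking is abandoned below

$$\alpha_k^{\min}=\min\{\gamma_\theta,\ \gamma_f\theta_k/D_k,\ \delta\theta_k^{s_\theta}/D_k\}.\tag{7}$$

If $D_k\le0$, we set $\alpha_k^{\min}=\gamma_\theta$.

## 3. Statement of the Algorithm

The direction comes from the subproblem

$$\min_{d,t}\ \nabla f(x_k)^Td+\tfrac12d^TB_kd+b_kt\quad\text{s.t.}\quad g_j(x_k)+\nabla g_j(x_k)^Td\le t\ \ (\text{all }j),\quad 0\le t\le\theta_k.\tag{8}$$

To see whether a tolerance would help, we fix $\mu\ge0$ and generalize (1) to

$$\nabla f(x_k)^Td_k<\mu\theta_k.\tag{9}$$

The method of [5] is the case $\mu=0$.

**Algorithm 1.**

*Step 1.* Choose $x_1$, $B_1$, and $b_1,\delta_1,\delta_2>0$. Set $k=1$.

*Step 2.* Compute the solution $(d_k,t_k)$ of (8) and the multiplier $\lambda_k$ of its linearized constraints. Stop if $(d_k,t_k)=0$.

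*Step 3.* If $d_k=0$, put $x_{k+1}=x_k$ and go to Step 6.

*Step 4.* If (9) fails, go to Step 7.

*Step 5.* Let $\alpha_k$ be the largest acceptable number among $1,\rho,\rho^2,\dots$ that is at least $\alpha_k^{\min}$. If there is none, go to Step 7. Otherwise put $x_{k+1}=x_k+\alpha_kd_k$, and augment the filter if the step is $h$-type.

*Step 6.* Put $b_{k+1}=b_k+\delta_2$ if $b_k<\min\{\|d_k\|^{-1},\|\lambda_k\|_1+\delta_1\}$, and $b_{k+1}=b_k$ otherwise. Choose $B_{k+1}$, increase $k$, and go to Step 2.

*Step 7.* Obtain $x_{k+1}$ by restoration, increase $k$, and go to Step 2.

The experiments in [5] use Powell's damped BFGS update [13]. Let $s_k=x_{k+1}-x_k$, and let $y_k$ be the change along $s_k$ of the gradient of the Lagrangian with multiplier $\lambda_k$. Then

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{\bar y_k\bar y_k^T}{s_k^T\bar y_k},\qquad \bar y_k=\hat\theta_ky_k+(1-\hat\theta_k)B_ks_k.\tag{10}$$

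Here $\hat\theta_k=1$ if $s_k^Ty_k\ge0.2\,s_k^TB_ks_k$, and $\hat\theta_k=0.8\,s_k^TB_ks_k/(s_k^TB_ks_k-s_k^Ty_k)$ otherwise.

**Remark 2.** If $\theta_k=0$ and $d_k\ne0$, then $D_k>0$, $\alpha_k^{\min}=0$, and (4) holds for all $\alpha>0$. So neither restoration nor augmentation occurs at a feasible iterate. Consequently $\theta$ is bounded away from zero on each $\mathscr F_k$, whether or not Step 7 also adds $E_k$. We assume nothing about the point that restoration returns.

## 4. Rate of Convergence of the Algorithm

Let $x^*$ be a KKT point with nonempty active set $A$ and multiplier $\lambda=(\lambda_j)_{j\in A}$. Put

$$c(x)=(g_j(x))_{j\in A},\qquad L=f+\lambda^Tc,\qquad H=\nabla^2L(x^*).$$

Let $J(x)$ be the Jacobian of $c$, and let $J_*=J(x^*)$ and $T=\ker J_*$.

*Assumptions*

(A1) $J_*$ has full row rank, and $\lambda_j>0$ for all $j\in A$.

(A2) $T\ne\{0\}$, and $H$ is positive definite on $T$.

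(A3) The $B_k$ are symmetric, with eigenvalues in some interval $[p,\bar p]\subset(0,\infty)$.

These hold throughout. The following is assumed only where stated.

(A4) The functions $g_j$, $j\in A$, are convex near $x^*$, and $\mu=0$.

Define $Q(v)=(v^T\nabla^2g_j(x^*)v)_{j\in A}$ and $\psi(y)=\lambda^Ty-\mu\max\{0,\max_jy_j\}$. The function $\psi$ is Lipschitz, positively homogeneous, and superadditive. The *relative curvature* is

$$\kappa=\min\{\psi(Q(v)):\ v\in T,\ v^THv=1\}.\tag{11}$$

For $\kappa>0$, the number $q\in(0,1)$ is given by (2).

A run is called *free* if it is infinite, converges to $x^*$, and visits Step 7 finitely often. Convergence is part of the definition, so no theorem of [5] is used. We write $e_k=x_k-x^*$, $c_k=c(x_k)$, and $J_k=J(x_k)$. The R-factor of a run is $\limsup\|e_k\|^{1/k}$. The letter $C$ denotes positive constants independent of $k$, and $\asymp$ means equality up to such factors.

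We first show that a free run eventually takes ordinary SQP directions.

**Lemma 3.** *In a free run, for large $k$, we have $t_k=0$ and $d_k\ne0$, and the multipliers outside $A$ vanish. Regarding $\lambda_k$ as indexed by $A$, we have $\lambda_k\to\lambda$ and*

$$c_k+J_kd_k=0,\qquad \|d_k\|\asymp\|e_k\|,\qquad D_k=d_k^TB_kd_k-\lambda_k^Tc_k,\tag{12}$$

$$\|e_k+d_k\|\le C\|(B_k-H)d_k\|+o(\|e_k\|).\tag{13}$$

*Proof.* Since $0\le t_k\le\theta_k=O(\|e_k\|)$, the system $c_k+J_k\hat d=t_k\mathbf 1$ has a solution $\hat d=O(\|e_k\|)$. For large $k$, the pair $(\hat d,t_k)$ is feasible in (8), and $\lambda^TJ_kd_k\le\lambda^TJ_k\hat d$. Adding this inequality to the comparison of objective values gives

$$\nabla L(x_k)^Td_k+\tfrac12d_k^TB_kd_k\le\nabla L(x_k)^T\hat d+\tfrac12\hat d^TB_k\hat d=O(\|e_k\|^2).$$

Thus $d_k=O(\|e_k\|)$, and the constraints outside $A$ are slack. Stationarity in $d$ reads

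$$\nabla L(x_k)+B_kd_k+J_k^T(\lambda_k-\lambda)=0.\tag{14}$$

Hence $\lambda_k-\lambda=O(\|e_k\|)$. In particular $\lambda_k>0$, so $c_k+J_kd_k=t_k\mathbf 1$.

Step 6 is executed at every late iteration, and the minimum there eventually equals the bounded quantity $\|\lambda_k\|_1+\delta_1$. So $b_k$ increases finitely often, and eventually $b_k>\|\lambda_k\|_1$. If $t_k>0$, stationarity in $t$ would give $b_k\le\|\lambda_k\|_1$. Therefore $t_k=0$, and $d_k\ne0$ because the run is infinite. Multiplying (14) by $d_k$ gives the formula for $D_k$.

Finally, Taylor expansion yields

$$H(e_k+d_k)+J_*^T(\lambda_k-\lambda)=(H-B_k)d_k+o(\|e_k\|),\qquad J_*(e_k+d_k)=o(\|e_k\|).$$

The matrix of this system is nonsingular by (A1) and (A2). This proves (13), and hence $e_k=O(\|d_k\|)$. □

Put $w_k=\psi(c_k)$ and $R_k=c_{k+1}-c_k-J_ks_k$. For large $k$, Lemma 3 gives

$$c_{k+1}=(1-\alpha_k)c_k+R_k,\qquad R_k=\tfrac12Q(s_k)+o(\|s_k\|^2).\tag{15}$$

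Also $\nabla f(x_k)^Td_k=\nabla L(x_k)^Td_k+\lambda^Tc_k$, so the test (9) is equivalent to

$$w_k<-\nabla L(x_k)^Td_k.\tag{16}$$

**Definition 4.** A free run is *exterior* if, for some $\omega>0$, the inequality $w_k\ge\omega\|c_k\|$ holds for infinitely many $k$.

The next lemma shows that the descent test makes this property permanent.

**Lemma 5.** *Let $\kappa>0$. There are $\sigma,\beta,\omega_0>0$ such that every free run satisfies, for large $k$,*

$$\|c_k\|\le\sigma\|d_k\|\ \Longrightarrow\ \psi(R_k)\ge\beta\|s_k\|^2\ge\omega_0\|R_k\|.\tag{17}$$

*If the run is exterior, then for some $\omega>0$ and all large $k$,*

$$\omega\|c_k\|\le w_k\le C\|e_k\|^2,\qquad w_{k+1}\ge(1-\alpha_k)w_k+\beta\|s_k\|^2.\tag{18}$$

*Proof.* By (11) and compactness, there are $\sigma,\beta>0$ such that $\psi(Q(s))\ge4\beta\|s\|^2$ whenever $\|J_*s\|\le2\sigma\|s\|$. The premise of (17) says that $\|J_ks_k\|\le\sigma\|s_k\|$. So (17) follows from $J_k\to J_*$ and (15).

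For an exterior run we may take $\omega\le\omega_0$. Suppose that $k$ is large and $w_k\ge\omega\|c_k\|$. By (16) and (12), $w_k\le C\|e_k\|^2$, and hence $\|c_k\|\le\sigma\|d_k\|$. Superadditivity and (17) give

$$w_{k+1}\ge(1-\alpha_k)w_k+\beta\|s_k\|^2\ge\omega\big((1-\alpha_k)\|c_k\|+\|R_k\|\big)\ge\omega\|c_{k+1}\|.$$

Induction completes the proof. □

Let $\Pi$ be the orthogonal projector onto $T$, and put $z_k=\Pi e_k$ and $\Delta_k=z_{k+1}-z_k$. On $T$ we use the inner product $\langle v,v'\rangle=v^THv'$, with norm $|\cdot|$.

If a free run has $c_k=O(\|e_k\|^2)$, then $J_*e_k=O(\|e_k\|^2)$. Since $e_{k+1}=O(\|e_k\|)$, such a run satisfies

$$e_k=z_k+o(\|e_k\|),\quad s_k=\Delta_k+o(\|e_k\|),\quad \nabla L(x_k)^Ts_k=\langle z_k,\Delta_k\rangle+o(\|e_k\|^2).\tag{19}$$

**Theorem 6.** *If $\kappa>0$, every exterior free run satisfies $\liminf\|e_k\|^{1/k}\ge q$.*

*Proof.* Fix $r\in(0,q)$. Then $\kappa_r:=2r^2/(1-r)<\kappa$. By (18), $w_k\ge0$ and (19) holds. Using (15), (16), and (11), we obtain

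$$w_{k+1}\ge r^2(1-\alpha_k)w_k+\psi(R_k)\ge r^2w_k+r^2\langle z_k,\Delta_k\rangle+\frac\kappa2|\Delta_k|^2-o(\|e_k\|^2).$$

Define $V_k=w_k+\frac r2|z_k|^2$. Up to an error $o(\|e_k\|^2)$, the difference $V_{k+1}-r^2V_k$ is at least

$$r^2\langle z_k,\Delta_k\rangle+\frac\kappa2|\Delta_k|^2+\frac r2|z_k+\Delta_k|^2-\frac{r^3}2|z_k|^2
=\frac{\kappa-\kappa_r}2|\Delta_k|^2+\frac{r(1+r)}{2(1-r)}\big|\Delta_k+(1-r)z_k\big|^2.$$

The right side is a positive definite quadratic form in $(z_k,\Delta_k)$, so it absorbs the error. Thus $V_{k+1}\ge r^2V_k$ for large $k$. By (18) and (19), $V_k\asymp\|e_k\|^2>0$. Hence $\liminf\|e_k\|^{1/k}\ge r$, and we let $r\uparrow q$. □

**Theorem 7.** *Let $\kappa>0$. A free run with $\alpha_k=1$ for all large $k$ satisfies either $\|e_{k+1}\|=O(\|e_k\|^2)$ or $\liminf\|e_k\|^{1/k}\ge q$.*

*Proof.* Here $c_{k+1}=R_k$. If $\|c_k\|\le\sigma\|d_k\|$ infinitely often, the run is exterior by (17), and Theorem 6 applies. Otherwise, for large $k$,

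$$\|e_{k+1}\|\asymp\|d_{k+1}\|<\|c_{k+1}\|/\sigma=\|R_k\|/\sigma=O(\|e_k\|^2).\qquad\square$$

**Remark 8.** Theorems 6 and 7 use only convergence, the first two relations of (12), the test (9), and $0<\alpha_k\le1$. They therefore hold for any SQP method with these properties, whatever its rule for accepting steps.

We now turn to convex constraints and remove the restriction on step sizes. Let (A4) hold and $\kappa>0$. Then $R_k\ge0$ componentwise, so a late unit step gives $c_{k+1}\ge0$ and $w_{k+1}\ge(\min_j\lambda_j)\|c_{k+1}\|$. Together with (18), this shows that for free runs

$$\alpha_k=1\text{ infinitely often}\ \Longrightarrow\ \text{exterior}\ \Longrightarrow\ \theta_k>0\text{ for all large }k.\tag{20}$$

The next lemma reverses the second implication by examining the history of the filter.

**Lemma 9.** *Let (A4) hold and $\kappa>0$. If a free run has $\theta_k>0$ infinitely often, then $\liminf\alpha_k>0$ and the run is exterior.*

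*Proof.* Take a large $k_0$ with $\theta_{k_0}>0$. We enlarge it when necessary.

(i) *Increase of $f$ in one step.* Let $\theta_k^-=\max\{0,\max_j(-c_k)_j\}$. Since $R_k\ge0$,

$$\theta_{k+1}\ge(1-\alpha_k)\theta_k,\qquad\theta^-_{k+1}\le(1-\alpha_k)\theta_k^-.$$

By induction, $\|c_k\|\le C\theta_k$ for $k\ge k_0$. Then (15) gives $\|R_k\|\le C\theta_{k+1}$. Whether or not the premise of (17) holds, we have

$$\|s_k\|^2\le C(\|R_k\|+\theta_k^2).\tag{21}$$

If the run is not exterior, then eventually $\alpha_k\le\rho$ by (20). In that case $\theta_k\le\theta_{k+1}/(1-\rho)$, and (21) gives $\|s_k\|^2\le C\theta_{k+1}$. If the run is exterior, the same bound follows from (18). Since $\nabla f(x_k)^Ts_k<0$, there is $C_1$ such that

$$f_{k+1}\le f_k+C_1\theta_{k+1}\qquad(k\ge k_0).\tag{22}$$

(ii) *Increase of $f$ over many steps.* Let $C_2=C_1/\gamma_\theta$. We claim that for every $h$-type iteration $i\ge k_0$,

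$$f_k\le f_i+C_2\theta_i\qquad(k\ge i).\tag{23}$$

We use induction on $k-i$ and may assume $f_k>f_i$. Let $j\in[i,k)$ be the last index with $f_j\le f_i$. For $j<l\le k$ we have $f_l>f_i$, so (6) or the filter region $E_i$ forces $\theta_l\le(1-\gamma_\theta)\theta_i$. By (22), $f_{j+1}\le f_i+C_1\theta_i$.

Steps of $f$-type decrease $f$, so (23) holds if there is no $h$-type index in $(j,k)$. Otherwise let $l$ be the first one. The induction hypothesis gives

$$f_k\le f_l+C_2\theta_l\le f_i+C_1\theta_i+C_2(1-\gamma_\theta)\theta_i=f_i+C_2\theta_i.$$

(iii) *Step sizes.* Suppose that $\alpha_k\to0$ along a subsequence. Along it, (7) gives $\theta_k=o(D_k)$, and then (12) gives $\|d_k\|^2\le CD_k$. So there is $C_3$ such that, for $0<\alpha\le1$,

$$f(x_k+\alpha d_k)\le f_k-\alpha D_k+C_3\alpha^2D_k,\qquad\theta(x_k+\alpha d_k)\le\theta_k+C_3\alpha^2D_k.$$

Fix a power $\alpha\le1$ of $\rho$ with $C_3\alpha\le1/2$ and $C_3\alpha(C_2+\gamma_f)\le(1-\gamma_\theta)/4$. For large $k$ in the subsequence, this step size satisfies (5) and (6). By Remark 2, its pair is outside $\mathscr F_{k_0}$. If the pair lay in $E_i$ for an $h$-type index $i\in[k_0,k)$, then (3) and (23) would give

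$$\frac{\alpha D_k}2\le(C_2+\gamma_f)\theta_i\le\frac{C_2+\gamma_f}{1-\gamma_\theta}\big(\theta_k+C_3\alpha^2D_k\big)\le o(D_k)+\frac{\alpha D_k}4,$$

which is false. So $\alpha$ is acceptable, contradicting $\alpha_k<\alpha$.

(iv) *The run is exterior.* Suppose not, so that $\alpha_k\le\rho$ for $k\ge k_0$. Let $\pi_k=\prod_{i=k_0}^{k-1}(1-\alpha_i)$. The vector $c_k/\pi_k$ has increments $R_k/\pi_{k+1}\ge0$. If one of its components were unbounded, we would have $\theta_k^-=O(\pi_k)=o(\theta_k)$, and the run would be exterior.

So all components converge. Hence $\theta_k\asymp\pi_k$ and $R_k=o(\pi_k)$. By (21) and (iii), $\|d_k\|^2=o(\pi_k)$, and therefore $\theta(x_k+d_k)=o(\pi_k)$. On the other hand, $\theta_i\ge\theta_{k_0}\pi_k$ for $k_0\le i\le k$. Thus, for large $k$, the unit step avoids $\mathscr F_k$ and satisfies (6). If it satisfies (4), then $\|d_k\|^2=o(D_k)$, so it also satisfies (5). Therefore $\alpha_k=1$, a contradiction. □

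The remaining runs are eventually feasible. For $\kappa\ge1$ put $q_0=1$. For $\kappa<1$ put

$$\xi=\frac{2\rho(1-\eta)}{1-\kappa},\qquad q_0=\min\{1,\max\{0,\xi-1\}\}.\tag{24}$$

**Lemma 10.** *Let (A4) hold and $\kappa>0$. If a free run has $\theta_k=0$ for all large $k$, then $\kappa<1$, $\alpha_k\le\rho$ for large $k$, and*

$$\liminf\|e_k\|^{1/k}\ge q_0,\qquad\liminf\frac{\|e_k+d_k\|}{\|e_k\|}>0.$$

*Proof.* The bound on $\alpha_k$ follows from (20). By Remark 2, the filter is eventually constant and rejects no late trial point, and (4) holds. So a rejected step size $\alpha$ violates (5). With $H_f=\nabla^2f(x^*)$, this implies

$$(1-\eta)D_k\le\tfrac\alpha2\big(d_k^TH_fd_k+o(\|d_k\|^2)\big).\tag{25}$$

Since $c_k\le0$, (12) gives $D_k\ge p\|d_k\|^2+\|c_k\|/C$. Taking $\alpha=\alpha_k/\rho$ in (25), we conclude that $\liminf\alpha_k>0$ and $c_k=O(\|e_k\|^2)$. Thus (19) holds. By (11), $v^TH_fv\le(1-\kappa)|v|^2$ on $T$, so

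$$2\rho(1-\eta)\alpha_kD_k\le(1-\kappa)|\Delta_k|^2+o(\|e_k\|^2).$$

The left side is at least $\|e_k\|^2/C$, so $\kappa<1$.

Since $w_k\le0$, we have $D_k\ge-\nabla L(x_k)^Td_k$. By (19), it follows that $|\Delta_k|^2+\xi\langle z_k,\Delta_k\rangle\ge-o(|z_k|^2)$. Completing the square gives

$$|z_{k+1}|\ge\big|\Delta_k+\tfrac\xi2z_k\big|-\big|1-\tfrac\xi2\big|\,|z_k|\ge\big(\min\{1,\xi-1\}-o(1)\big)|z_k|.$$

This proves the first bound.

Suppose that $e_k+d_k=o(\|e_k\|)$ along a subsequence. By convexity $H-H_f$ is positive semidefinite, so along this subsequence

$$D_k\ge d_k^THd_k-o(\|d_k\|^2)\ge d_k^TH_fd_k-o(\|d_k\|^2).$$

Now (25) with $\alpha=1$ gives $(1/2-\eta)D_k\le o(\|d_k\|^2)$, contradicting $D_k\ge p\|d_k\|^2$. □

To prove sharpness, we construct SQP sequences with a prescribed rate on the given problem.

**Lemma 11.** *Let $v\in T$ with $|v|=1$, and let $0<|\tau|<1$. Let $\alpha=1$ or $0<\alpha<1-\tau^2$. There are points $x_k$ and matrices $B_k$ satisfying (A3), defined for large $k$, such that*

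$$e_k=\tau^kv+O(\tau^{2k}),\qquad c_k=\tau^{2k}\left(\frac{(1-\tau)^2}{2(\tau^2-1+\alpha)}Q(v)+o(1)\right),\tag{26}$$

*and $((x_{k+1}-x_k)/\alpha,\,0)$ is the solution of (8) whenever $b_k>\|\lambda\|_1$. If $\alpha<1$ and (A4) holds, the $x_k$ are feasible.*

*Proof.* The map $x\mapsto(\Pi(x-x^*),c(x))$ has a $C^2$ local inverse

$$X(z,y)=x^*+z+O(\|z\|^2+\|y\|).$$

Let $S$ be the set of sequences $(\hat c_k)_{k\ge K}$ with $\|\hat c_k\|\le M\tau^{2k}$. It is convex and compact in the supremum norm. For $\hat c\in S$, put $x_k=X(\tau^kv,\hat c_k)$ and define $R_k$ as before. There is $C_0$, independent of $M$, such that $\|R_k\|\le C_0\tau^{2k}$ once $K$ is large in terms of $M$.

If $\alpha=1$, define $\Phi(\hat c)_K=0$ and $\Phi(\hat c)_{k+1}=R_k$. If $\alpha<1$, define

$$\Phi(\hat c)_k=-\sum_{j\ge k}(1-\alpha)^{k-j-1}R_j.$$

With $M=C_0/|\tau^2-1+\alpha|$, the map $\Phi$ sends $S$ continuously into itself. By Schauder's theorem it has a fixed point. There $c_{k+1}=(1-\alpha)c_k+R_k$, which says that $d_k=(x_{k+1}-x_k)/\alpha$ satisfies $c_k+J_kd_k=0$. Substituting $R_j=\tau^{2j}(\frac12(1-\tau)^2Q(v)+o(1))$ gives (26). If $\alpha<1$ and (A4) holds, then $R_j\ge0$, so $c_k\le0$.

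Put $\ell_k=-\nabla L(x_k)=-\tau^k(Hv+o(1))$ and

$$B_k=I-\frac{d_kd_k^T}{d_k^Td_k}+\frac{\ell_k\ell_k^T}{\ell_k^Td_k}\ \longrightarrow\ I-\frac{vv^T}{v^Tv}+\frac{\alpha}{1-\tau}Hvv^TH.$$

The limit is positive definite because $v^THv=1$, so (A3) holds for large $k$. Since $B_kd_k=\ell_k$, the pair $(d_k,0)$ satisfies the KKT conditions of (8) with multiplier $\lambda$. The solution of (8) is unique. □

**Lemma 12.** *Let $\kappa>0$ and $q<\tau<\sqrt{1-\gamma_\theta}$. For suitable $x_1$, $b_1$, and $\{B_k\}$, Algorithm 1 takes only unit steps, never calls restoration, and has $\|e_{k+1}\|/\|e_k\|\to\tau$.*

*Proof.* Apply Lemma 11 with $\alpha=1$ and a minimizer $v$ in (11). For large $k$,

$$w_k+\nabla L(x_k)^Td_k=\tau^{2k}\left(\frac{\kappa(1-\tau)^2}{2\tau^2}-(1-\tau)+o(1)\right)<0,\tag{27}$$

because $\tau>q$. So (9) holds.

Since $\lambda^TQ(v)\ge\kappa>0$, the ratio $\theta_k/\tau^{2k}$ has a positive limit. Hence eventually $\theta_{k+1}<(1-\gamma_\theta)\theta_k<u$. Also $D_k=O(\theta_k)$, so (4) eventually fails.

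Start the algorithm at a late term of the sequence, with $b_1>\|\lambda\|_1$. Each unit step satisfies (6) and avoids all earlier filter regions, so it is accepted. □

**Theorem 13.** *Let (A1)–(A4) hold and $\kappa>0$.*

(A) *Every free run satisfies $\liminf\|e_k\|^{1/k}\ge\min\{q,q_0\}$. If it has infinitely many infeasible iterates or infinitely many unit steps, then $\liminf\|e_k\|^{1/k}\ge q$.*

(B) *Suppose that $q^2<1-\gamma_\theta$, and let $x_1$, $b_1$, and $\{B_k\}$ vary. The infimum of the R-factors of free runs is $\min\{q,q_0\}$. Over free runs with unit steps it is $q$.*

(C) *If $f$ is linear, every free run has R-factor at least $1/2$. This is sharp when $\gamma_\theta<3/4$.*

*Proof.* (A) Combine (20), Lemmas 9 and 10, and Theorem 6.

(B) Lemma 12 gives factors arbitrarily near $q$. It remains to approach $q_0$ when $q_0<1$, that is, when $\kappa<1$ and $\xi<2$. Since $\xi/\rho>1$, we may choose $\nu$ with

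$$\max\{1,\xi\}<\nu<\min\{2,\xi/\rho\}.$$

Apply Lemma 11 with $\tau=1-\nu$, a minimizer $v$ in (11), and a small $\alpha=\rho^l$. The points are feasible, and (26) gives

$$\alpha D_k=\tau^{2k}(\nu_\alpha+o(1)),\qquad\nu_\alpha=\nu+\frac{\alpha\kappa\nu^2}{2(1-\alpha-\tau^2)}.$$

Since $v^TH_fv=1-\kappa$, for $\zeta\in\{1,\rho^{-1},\dots,\rho^{-l}\}$ we have

$$f(x_k+\zeta\alpha d_k)-f_k+\eta\zeta\alpha D_k=\frac{1-\kappa}2\,\zeta\tau^{2k}\left(\zeta\nu^2-\frac\xi\rho\nu_\alpha+o(1)\right).$$

Fix $\alpha$ small enough. Then, for large $k$, this expression is negative for $\zeta=1$ and positive for $\zeta\ge1/\rho$. Started at a late term with $b_1>\|\lambda\|_1$, the algorithm therefore accepts exactly $\alpha$ at every iteration. The R-factor is $\nu-1$, which can be arbitrarily near $q_0$.

(C) Here $v^THv=\lambda^TQ(v)$, so $\kappa=1$, $q=1/2$, and $q_0=1$. □

Finally, we show that the standard choices of $B_k$ admit no free run. Case (b) below adapts the trace and determinant argument of Byrd and Nocedal [14] to damping.

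**Theorem 14.** *Let (A1)–(A4) hold and $\kappa>0$. An infinite run converging to $x^*$ calls restoration infinitely often in each of the following cases:*

(a) *$\|e_k+d_k\|=o(\|e_k\|)$;*

(b) *$H$ is positive definite on $R^n$, and $B_k$ is updated by (10) after every accepted line search step.*

*Proof.* Suppose that the run is free. Call $k$ *$\varepsilon$-accurate* if $\|e_k+d_k\|\le\varepsilon\|e_k\|$. We first show that these indices have density one for every $\varepsilon>0$. This is clear in case (a).

In case (b), change variables in (10) so that $H=I$. By Lemma 3, $y_k=s_k+o(\|s_k\|)$, so eventually $0.8\le\hat\theta_k\le1$. Define

$$\Psi(B)=\operatorname{tr}B-\ln\det B,\qquad\phi_k(y)=\frac{\|y\|^2}{s_k^Ty}-\ln\frac{s_k^Ty}{\|s_k\|^2}-1.$$

The function $\phi_k$ is convex on $\{y:s_k^Ty>0\}$. If $y=as_k+y^\perp$ with $y^\perp$ orthogonal to $s_k$, then

$$\phi_k(y)=a-\ln a-1+\frac{\|y^\perp\|^2}{a\|s_k\|^2}.$$

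So $\phi_k\ge0$, and its values tend to zero exactly when $\|y-s_k\|/\|s_k\|$ does. The trace and determinant formulas for (10), together with convexity, give

$$\Psi(B_{k+1})-\Psi(B_k)=\phi_k(\bar y_k)-\phi_k(B_ks_k)\le\phi_k(y_k)-0.8\,\phi_k(B_ks_k).$$

Since $\Psi\ge0$ and $\phi_k(y_k)\to0$, the Cesàro means of $\phi_k(B_ks_k)$ tend to zero. The density claim now follows from (13).

By Lemma 10, the run is not eventually feasible. By Lemma 9, it is exterior and $\liminf\alpha_k>0$. So (18) gives constants $\bar\chi,\beta'>0$ such that, for large $k$,

$$\chi_k:=w_k/\|e_k\|^2\in[0,\bar\chi],\qquad w_{k+1}\ge(1-\alpha_k)w_k+2\beta'\|e_k\|^2.$$

Choose $\varepsilon\in(0,1)$ with $\varepsilon^2\bar\chi\le\beta'$. At an $\varepsilon$-accurate index, $\|e_{k+1}\|^2\le(1-\alpha_k+\alpha_k\varepsilon^2)\|e_k\|^2$. Hence

$$w_{k+1}-\chi_k\|e_{k+1}\|^2\ge\beta'\|e_k\|^2\ge\beta'\|e_{k+1}\|^2,$$

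that is, $\chi_{k+1}\ge\chi_k+\beta'$. At most $\bar\chi/\beta'$ consecutive late indices can therefore be $\varepsilon$-accurate. This contradicts density one. □

## 5. Worked Examples

(1) Three problems from [15] that are tested in [5] satisfy (A1), (A2), and (A4), with $H$ positive definite. Theorems 13 and 14 apply to all three. Table 1 evaluates the formulas at the parameters of [5], namely $\rho=0.5$, $\eta=0.25$, and $\gamma_\theta=0.01$.

Table 1: Best R-factors of free runs, computed from (2), (11), and (24).

| No. | $x^*$ | Multipliers | $\kappa$ | Unit steps | All free runs |
|---|---|---|---|---|---|
| hs010 | $(0,1)$ | $1/2$ | $1$ | 0.500 | 0.500 |
| hs012 | $(2,3)$ | $1/2$ | $20/57$ | 0.340 | 0.155 |
| hs043 | $(0,1,2,-1)$ | $(1,0,2)$ | $(86-2\sqrt3)/117$ | 0.443 | 0.443 |

Problem hs010 has a linear objective. For hs012, $T$ is spanned by $v=(3,-8)$, with $\lambda^TQ(v)=100$ and $v^THv=285$. For hs043, $T$ is spanned by $(1,-6,1,0)$ and $(-2,5,0,1)$, and $\kappa$ is the smaller root of $1053\kappa^2-1548\kappa+568=0$.

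With these parameters, $q_0\ge q$ whenever $\kappa\ge1/2$, so the bound $q$ then holds for every free run. For $\kappa\le1/4$ we have $q_0=0$.

(2) The quadratic alternative in Theorem 7 does occur, so Theorem 13 fails without convexity. Minimize $y$ subject to $z^2-y-y^2\le0$. At the local solution $(0,0)$ we have $\kappa=1$ for $\mu=0$. With $B_k=I$ and a starting point $(0,y_1)$, where $y_1>0$ is small, the algorithm takes feasible unit steps with $y_{k+1}=y_k^2/(1+2y_k)$.

(3) A tolerance below the multiplier does not remove the barrier. Suppose that one constraint is active and that $\kappa=\kappa_0>0$ for $\mu=0$. For $\mu<\lambda$, (11) gives $\kappa=(1-\mu/\lambda)\kappa_0>0$, so Theorems 6 and 7 still apply. In contrast, suppose that $\mu$ in (9) is replaced by $b_k$. Then the test holds for every $d_k\ne0$, as comparison with the feasible pair $(0,\theta_k)$ of (8) shows.

## 6. Conclusion

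For curved convex constraints and a small filter margin, we have determined the best rate of Jin's method among runs that eventually avoid restoration. Unless such a run eventually stays feasible and rejects every unit step, no matrices satisfying (A3) can beat the factor (2). The Newton-type and damped BFGS versions covered by Theorem 14 never stop calling restoration.

We have not bounded the rate of runs with infinitely many calls, since that rate depends on the restoration procedure. A superlinear convergence theorem for those versions must either impose conditions on that procedure or change the descent test.
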